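# Convex stochastic approximation with optimal sample size and the Newton count of a single interior-point solve

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a convex function, observed through noisy subgradients, over a compact convex set with a $\nu$-self-concordant barrier. We show that samples need not be traded against Newton systems. Given the usual problem constants and a start near the analytic centre, a primal-dual method reaches expected error $\varepsilon$ with $O(G^2D^2/\varepsilon^2)$ samples and, in expectation, $O(\sqrt\nu\log(GD/\varepsilon))$ Newton systems. Here $G^2$ bounds the second moment of the observations and $D$ is the diameter. The first count is minimax optimal. The second is the classical count for one noiseless linear objective. Each sample is taken at a strictly feasible point and costs one solve with a stored factorization. The same method attains the accelerated rates for smooth and strongly convex objectives, up to an additive logarithmic term. When samples may be taken in a simple set containing the feasible one, a second method covers monotone variational inequalities and non-Euclidean norms. In the Euclidean case its arithmetic cost is of the order of unconstrained stochastic gradient descent plus one dense interior-point solve.

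## 1 Introduction

Stochastic approximation and interior-point methods each solve one half of a constrained learning problem. When the feasible set is a ball, stochastic gradient descent minimizes a Lipschitz convex function with $O(\varepsilon^{-2})$ samples, which is optimal [18, 19]. When the objective is linear and known exactly, path-following handles any set with a $\nu$-self-concordant barrier using $O(\sqrt\nu\log(1/\varepsilon))$ Newton systems [21]. For $m$ linear inequalities one can take $\nu=m$.

Carbonetto, Schmidt and de Freitas [4] proposed joining the two by feeding noisy gradients into the primal-dual Newton system. Their aim was a general and reliable way to learn under constraints. Their method forms a new system for every sample, and their analysis is asymptotic. This leaves a basic question: *can one method have both the sample count of unconstrained stochastic approximation and the Newton count of deterministic optimization?*

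The methods we know of give up one count or the other. Projected stochastic gradient has the optimal sample size, but it projects $O(\varepsilon^{-2})$ times, and a projection onto a general set is itself an interior-point solve. Thekumparampil et al. [24] reduce this to $O(\varepsilon^{-1})$ projections by sampling outside the set. For smooth objectives, acceleration with mini-batches needs $O(\varepsilon^{-1/2})$ projections [14]. With strong convexity as well, the count becomes logarithmic in $1/\varepsilon$ but grows with the condition number [26]. The single-projection method of [17] evaluates the constraints at every step, and its sample bound depends on their conditioning.

Barrier-regularized on-line methods [1, 10] avoid projections, but they consult the barrier in every round and their sample bounds grow with $\nu$. Proximal path-following [25] has the desired number of stages, but each stage minimizes a subproblem containing the whole objective, eventually to accuracy of order $\varepsilon/\nu$. The standard bounds for doing that by sampling lose a power of $\nu$. Other recent work treats stochastic interior-point methods for nonlinear programs [6, 7] and mirror descent with logarithmic barriers [9].

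We answer the question affirmatively for convex problems, in expectation, given the problem constants and a centred start. Table 1 shows the Lipschitz case. The number of Newton systems falls from polynomial to logarithmic in $1/\varepsilon$, and the sample size loses no factor of $\nu$, of the dimension, or of $\log(1/\varepsilon)$.

| Method | Samples | Newton systems | Samples feasible? |
|---|---|---|---|
| Projected stochastic gradient [18] | $\varepsilon^{-2}$ | $\sqrt\nu\,\varepsilon^{-2}\log(1/\varepsilon)$ | yes |
| Projection-efficient method [24] | $\varepsilon^{-2}$ | $\sqrt\nu\,\varepsilon^{-1}\log(1/\varepsilon)$ | no |
| Theorem 1 | $\varepsilon^{-2}$ | $\sqrt\nu\log(1/\varepsilon)$ | yes |

Table 1: Orders of complexity for $G=D=1$, with projections computed by path-following.

Theorem 1 (Sec. 4.1) also covers smooth and strongly convex objectives. Theorem 2 (Sec. 4.2) allows samples outside the feasible set. In return it covers monotone operators and general norms, and in the Euclidean case it lowers the work per sample to that of a plain gradient step. Sec. 5 derives a delta rule for constrained $L_1$-regularized regression.

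Several ingredients are borrowed. Sampling at a running average comes from [8, 22], its acceleration by an optimistic correction from [8, 12], and restarts from [11]. Counting two oracles separately is the theme of gradient sliding [15], and our second method adapts the primal-dual schemes of [5, 16]. Our barrier term is a discrete form of Hessian-driven damping [2, 3]. Weighted identities like the one in Lemma 2 occur in accelerated proximal point methods [13]. Measuring work by length in the barrier's metric follows [23]. The new points are that this damping keeps a *noisy* trajectory as short as the classical bound for the central path, and that the property survives when the barrier is replaced by a rarely updated model.

## 2 Overview of the algorithm

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in K. \tag{1}$$

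We write $|\cdot|$ for the Euclidean norm. The set is accessed only through a $\nu$-self-concordant barrier $\phi$. A **Newton system** is one evaluation of $\nabla\phi$ and $\nabla^2\phi$ at a point, together with one factorization of $I+\eta\nabla^2\phi$ for some $\eta>0$. A **solve** applies a stored factorization to a vector and takes $O(d^2)$ operations. Arithmetic is exact.

The algorithm maintains a strictly feasible point $x$ and a dual vector $y\approx\nabla\phi(x)$. It changes them only through a routine MOVE$(q,\eta)$, which produces increments satisfying

$$\Delta x+\eta\,\Delta y=q.$$

MOVE forms a new Newton system only when $x$ has travelled a fixed distance in the barrier's local norm, or when $\eta$ changes. Fig. 1 gives the method. The constants $D,L,\sigma,\alpha,\Gamma$ are defined in Sec. 4.1.

---

**procedure** LAZY–IP–SG

Start from $(x,y)=(x_0,0)$. Set $J=1+\lceil\log_2(\Gamma/\varepsilon)\rceil$.

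**for** $j=1,\dots,J$

- Set $\varepsilon_j=2^{J-j}\varepsilon$ and $R^2=\min\{D^2,4\varepsilon_j/\alpha\}$, with $R=D$ if $\alpha=0$.
- Set $n=1+\lfloor R\sqrt{L/\varepsilon_j}+4\sigma^2R^2/\varepsilon_j^2\rfloor$, $\ \mu=\varepsilon_j/(8\nu)$ and $\gamma=R^2/(4n\varepsilon_j)$.
- Call the current pair $(x_n,y_n)$. Set $v_n=x_n$ and observe $g_n$ at $x_n$.
- **for** $t=n+1,\dots,8n$
  - Set $q=\big[v_{t-1}-x_{t-1}-\gamma(g_{t-1}+\mu y_{t-1})\big]/t$.
  - Obtain $(x_t,y_t)$ from MOVE$(q,\gamma\mu)$.
  - Observe a stochastic subgradient $g_t$ at $x_t$.
  - Set $v_t=tx_t-(t-1)x_{t-1}-\gamma(g_t-g_{t-1})$.

**return** the current $x$.

Figure 1: The stochastic interior-point method.

---

To interpret the update, define

$$z_t=tx_t-(t-1)x_{t-1},\qquad p_t=ty_t-(t-1)y_{t-1}. \tag{2}$$

Then $x_t$ and $y_t$ are running averages of $z_t$ and $p_t$, and the inner loop reads

$$z_t=v_{t-1}-\gamma(g_{t-1}+\mu p_t),\qquad v_t=v_{t-1}-\gamma(g_t+\mu p_t). \tag{3}$$

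This is an unconstrained gradient iteration with an added force $\mu p_t$. The points $z_t$ absorb the noise and may leave $K$. Feasibility and centrality are imposed only on the averages, which is also where the samples are taken.

## 3 Background on barriers, and a lazy Newton step

For $x\in\operatorname{int}K$ let $\|h\|_x=(h^T\nabla^2\phi(x)h)^{1/2}$, with dual norm $\|\cdot\|_x^*$. A $\nu$-self-concordant barrier has $\nu\ge1$ and $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$. We use two further standard facts.

First, let $\bar x\in\operatorname{int}K$, $H=\nabla^2\phi(\bar x)$ and $\rho=\|x-\bar x\|_{\bar x}<1$. Then $x\in\operatorname{int}K$ and $(1-\rho)^2H\preceq\nabla^2\phi(x)\preceq(1-\rho)^{-2}H$ [20, Theorems 4.1.5 and 4.1.6]. This comparison and its integral along the segment give

$$\|\cdot\|_x^*\le\frac{\|\cdot\|_{\bar x}^*}{1-\rho},\qquad \|\nabla\phi(x)-\nabla\phi(\bar x)-H(x-\bar x)\|_{\bar x}^*\le\frac{\rho^2}{1-\rho}. \tag{4}$$

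Second, if $\|y-\nabla\phi(x)\|_x^*\le\beta<1$, then [20, Theorem 4.2.7]

$$\langle y,u-x\rangle\le\nu+\frac{(\beta+\sqrt\nu)\beta}{1-\beta}\qquad\text{for all }u\in K. \tag{5}$$

For $\beta=1/3$ the right side is at most $2\nu$.

MOVE stores an *anchor* $\bar x$, the derivatives $\nabla\phi(\bar x)$ and $H=\nabla^2\phi(\bar x)$, and a residual $r$. It replaces the barrier gradient by the model

$$Y(x)=\nabla\phi(\bar x)+H(x-\bar x)+\big(1-4\|x-\bar x\|_{\bar x}\big)\,r, \tag{6}$$

and maintains the invariant

$$\|x-\bar x\|_{\bar x}<\tfrac14,\qquad \|r\|_{\bar x}^*\le\tfrac19,\qquad y=Y(x). \tag{7}$$

We assume $\|\nabla\phi(x_0)\|_{x_0}^*\le1/9$, so (7) holds initially with $\bar x=x=x_0$, $y=0$ and $r=-\nabla\phi(x_0)$.

The last term of (6) plays the role of a centring step. A plain linearization would make $y$ jump whenever the anchor changed. The model (6) starts from the old value of $y$ and removes its error in proportion to the distance from the anchor. It is still strongly monotone, because the last term is $\frac49$-Lipschitz in the anchor's norms:

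$$\langle Y(x')-Y(x),x'-x\rangle\ge\big(1-\tfrac49\big)\|x'-x\|_{\bar x}^2\ge\tfrac12\|x'-x\|_{\bar x}^2. \tag{8}$$

For $\theta\in[0,1]$, let $x(\theta)$ solve

$$x(\theta)+\eta Y(x(\theta))=x+\eta y+\theta q. \tag{9}$$

To compute it, put $h=x-\bar x$, $e=(I+\eta H)^{-1}q$ and $c=4\eta(I+\eta H)^{-1}r$. Then (9) is equivalent to

$$x(\theta)=x+\theta e+(\rho-\|h\|_{\bar x})c,\qquad \rho=\big\|h+\theta e+(\rho-\|h\|_{\bar x})c\big\|_{\bar x}. \tag{10}$$

Since $\eta H^{1/2}(I+\eta H)^{-1}H^{1/2}\preceq I$, we have $\|c\|_{\bar x}\le4/9$. The right side of the scalar equation is therefore a contraction in $\rho$. It has a unique fixed point $\rho(\theta)$, which is continuous in $\theta$, and $\rho(0)=\|h\|_{\bar x}<1/4$.

---

**procedure** MOVE$(q,\eta)$

**repeat**

- If $\rho(1)<1/4$, replace $(x,y)$ by $(x(1),Y(x(1)))$ and return.
- Otherwise find $\theta\in(0,1]$ with $\rho(\theta)=1/4$, and replace $(x,y)$ by $(x(\theta),Y(x(\theta)))$.
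- Re-anchor: set $\bar x=x$, form the Newton system there, and set $r=y-\nabla\phi(x)$.
- Replace $q$ by $(1-\theta)q$.

Figure 2: The lazy primal-dual step.

---

Finding $\rho(1)$ or $\theta$ means solving a scalar quadratic. The vector $c$ is computed once per Newton system. We have $He=(q-e)/\eta$ and $Hc=4r-c/\eta$, and $Hh$ is updated from these. Each pass through the loop thus takes one solve and $O(d)$ further operations, apart from re-anchoring.

Define the **length** $\ell$ of a call as the sum of the lengths of its steps in $x$, each measured in the norm of the anchor in force during that step.

**Lemma 1.** MOVE terminates and preserves (7). Moreover:

(a) $x\in\operatorname{int}K$, and $\langle y,u-x\rangle\le2\nu$ for all $u\in K$.

(b) The increments of a call satisfy $\Delta x+\eta\Delta y=q$, $\ \langle\Delta x,\Delta y\rangle\ge\ell^2/2$ and $\ell^2\le|q|^2/(2\eta)$.

(c) The total number of re-anchorings is at most four times the total length of all calls so far.

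**Proof:** At a re-anchoring, the last term of (6) vanishes. By (4), the new residual has dual norm at most $(1/4)^2/(3/4)^2=1/9$ at the new anchor. The new model satisfies $Y(x)=y$, so (7) is preserved. Under (7), inequality (4) gives

$$\|y-\nabla\phi(x)\|_x^*\le\tfrac43\big(\tfrac1{12}+\tfrac19\big)<\tfrac13,$$

and (a) follows from (5). Between consecutive anchors, $x$ is displaced by $1/4$ in the earlier anchor's norm. The triangle inequality gives (c).

For (b), let $q$ denote the original argument. The nontrivial steps of the call satisfy $\delta x_i+\eta\,\delta y_i=\theta_iq$, where $\theta_i>0$ and $\sum_i\theta_i\le1$. Let $l_i$ be their lengths. By (8),

$$\langle q,\delta x_i\rangle\ge\frac{|\delta x_i|^2+\eta l_i^2/2}{\theta_i}.$$

Sum over any initial sequence of steps and put $X=\sum_i\delta x_i$. The Cauchy–Schwarz inequality gives

$$\frac\eta2\Big(\sum_il_i\Big)^2\le\langle q,X\rangle-|X|^2\le\frac{|q|^2}4.$$

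The length is bounded, so the call terminates by (c). At termination $X=\Delta x$ and $q=\Delta x+\eta\Delta y$, so the middle expression equals $\eta\langle\Delta x,\Delta y\rangle$. ∎

## 4 Analysis of convergence

Both theorems rest on the following inequality. For $u\in K$ put

$$S_t(u)=2\nu+\langle y_t,x_t-u\rangle,$$

which is nonnegative by Lemma 1(a).

**Lemma 2.** Let $t\ge1$. Suppose a call to MOVE of length $\ell_t$ takes $(x_{t-1},y_{t-1})$ to $(x_t,y_t)$, and define $z_t,p_t$ by (2). For every $u\in K$,

$$\langle p_t,z_t-u\rangle\ge tS_t(u)-(t-1)S_{t-1}(u)-2\nu+\tfrac12t(t-1)\ell_t^2. \tag{11}$$

**Proof:** Write $z_t-u=t(x_t-u)-(t-1)(x_{t-1}-u)$ and expand:

$$\langle p_t,z_t-u\rangle=t\langle y_t,x_t-u\rangle-(t-1)\langle y_{t-1},x_{t-1}-u\rangle+t(t-1)\langle y_t-y_{t-1},x_t-x_{t-1}\rangle.$$

Now apply Lemma 1(b). ∎

The weight $t(t-1)$ is what keeps the trajectory short. When (11) is inserted into the usual convergence proof for (3), the inequality that bounds the error also bounds $E\sum_t\ell_t^2$ by $O(\nu/n)$ over a phase of $7n$ steps. The phase then has expected length $O(\sqrt\nu)$, however large $n$ is.

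### 4.1 Optimal rates with feasible samples

**Assumptions:**

1. **Feasible set:** $K$ has Euclidean diameter at most $D$.
2. **Centred start:** $\|\nabla\phi(x_0)\|_{x_0}^*\le1/9$.
3. **Convexity:** $f=f_1+f_2$, where $f_1$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, and $f_2$ is convex and continuous on $K$.
4. **Observations:** A sample $g$ at $x\in\operatorname{int}K$ satisfies, conditionally on the past, $E\,g\in\nabla f_1(x)+\partial f_2(x)$ and $E|g-\nabla f_1(x)|^2\le\sigma^2$.
5. **Initial gap and growth:** For a minimizer $x^\star$ of (1), $f(x_0)-f(x^\star)\le\Gamma$, and $f(x)-f(x^\star)\ge\frac\alpha2|x-x^\star|^2$ on $K$. The value $\alpha=0$ is allowed.

Assumption 2 is the usual starting condition for path-following. The standard preliminary phase [20, Sec. 4.2.5] reaches it from any interior point and uses no samples. The algorithm needs the constants above, but not the decomposition of $f$.

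**Theorem 1.** Suppose Assumptions 1–5 hold. Let $0<\varepsilon\le\Gamma$ and $J=1+\lceil\log_2(\Gamma/\varepsilon)\rceil$. The method of Fig. 1 samples only in $\operatorname{int}K$, and it returns $\hat x\in\operatorname{int}K$ with $Ef(\hat x)-f(x^\star)\le\varepsilon$. The expected number of Newton systems is at most

$$121\sqrt\nu\,J.$$

The number of samples is

$$O\Big(J+D\sqrt{\frac L\varepsilon}+\frac{\sigma^2D^2}{\varepsilon^2}\Big),\qquad\text{and also}\qquad O\Big(J+J\sqrt{\frac L\alpha}+\frac{\sigma^2}{\alpha\varepsilon}\Big)\ \text{ if }\alpha>0,$$

with absolute implied constants. The remaining work is one solve per sample, two solves per Newton system, and $O(d)$ operations for each of these.

**Proof:** See Appendix A.

If $E|g|^2\le G^2$, take $f_1=0$, $\sigma=G$ and $\Gamma=GD$. The term $J$ is absorbed, and we obtain the last row of Table 1. In general, apart from the additive $J$, the sample bounds are the optimal rates known for methods with free projections [11, 14, 19]. The Newton count does not involve $L$, $\sigma$, $\alpha$ or $D$.

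### 4.2 Monotone operators, other norms and total arithmetic

The original Robbins–Monro problem is to find a root of a monotone map from noisy values. Its constrained form is a variational inequality. We treat it when the map can be sampled on a simple set containing $K$, as a regression loss usually can.

**Assumptions:**

6. **Geometry:** $Z\supseteq K$ is compact and convex, and $\|\cdot\|$ is a norm scaled so that $\|\cdot\|\ge|\cdot|$. The function $\omega$ is continuously differentiable and 1-strongly convex on $Z$ in this norm. Its divergence $V(u,w)=\omega(u)-\omega(w)-\langle\nabla\omega(w),u-w\rangle$ satisfies $V(u,x_0)\le\Omega$ on $Z$.
7. **Operator:** $F:Z\to\mathbb R^d$ is monotone, and $|F(u)|\le\bar G$ on $K$. A sample $g$ at $w\in Z$ satisfies, conditionally on the past, $E\,g=F(w)$ and $E\|g\|_*^2\le G^2$.

A *mirror step* minimizes $\omega$ plus a linear function over $Z$. We measure error by the usual gap function $\operatorname{gap}(x)=\sup_{u\in K}\langle F(u),x-u\rangle$.

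**Theorem 2.** Suppose Assumptions 2, 6 and 7 hold, and let $0<\varepsilon\le\bar G\sqrt\Omega$. Put $n=\lceil10\bar G\sqrt\Omega/\varepsilon\rceil$ and $J=1+\lceil\log_2n\rceil$. The method of Appendix B returns $\hat x\in\operatorname{int}K$ with $E\operatorname{gap}(\hat x)\le\varepsilon$. If $F$ is a subgradient selection of a convex function $f$ on $Z$, then also $Ef(\hat x)-\inf_Kf\le\varepsilon$. In expectation the method uses

$$O(G^2\Omega/\varepsilon^2)\ \text{ samples}\qquad\text{and at most}\qquad31\sqrt\nu\,J\ \text{ Newton systems.}$$

It makes $n$ calls to MOVE and $O(n+G^2\Omega/\varepsilon^2)$ mirror steps.

If $\|g\|_*\le G$ almost surely and $0<\delta<1$, then $O(n+G^2\Omega\log(e/\delta)/\varepsilon^2)$ samples and mirror steps suffice for the same error bounds and Newton count to hold together with probability at least $1-\delta$.

**Proof:** See Appendix B.

**Corollary.** Let $Z$ be the Euclidean ball of radius $D$ about $x_0$, and suppose Assumptions 1, 2 and 7 hold in the Euclidean norm. Let $C_\phi$ be the cost of evaluating $\nabla\phi$ and $\nabla^2\phi$. For $\varepsilon\le GD/2$, expected error $\varepsilon$ is reached with $O(G^2D^2/\varepsilon^2)$ samples and an expected number of arithmetic operations

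$$O\Big(d\,\frac{G^2D^2}{\varepsilon^2}+(d^3+C_\phi)\sqrt\nu\,\log\frac{GD}\varepsilon\Big). \tag{12}$$

**Proof:** Take $\omega=|\cdot|^2/2$, $\Omega=D^2/2$ and $\bar G=G$. There are $O(n^2)$ mirror steps, each of cost $O(d)$. Apart from re-anchoring, the $n$ calls to MOVE cost $O(d^2n)$, and $d^2n\le dn^2+d^3$. ∎

The first term of (12) is the cost of stochastic gradient descent on a ball. The second is the cost of one run of dense short-step path-following. The two costs add, whereas projection methods pay the second a polynomial number of times.

### 4.3 Considerations regarding the length of the path

Our iterates are not required to follow the central path of $f$. The only centrality we maintain is $y\approx\nabla\phi(x)$, which does not involve the objective. The method therefore never needs to resolve $f$ to the accuracy $\mu\approx\varepsilon/\nu$ of the barrier subproblem. This is why $\nu$ is absent from the sample bounds.

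The Newton count cannot be improved by any method that advances through steps of local norm at most $1/2$, forming a system at each. The argument is a standard one (cf. [23]). Take $K=[-1,1]^d$, $\phi=-\sum_i\log(1-x_i^2)$, $\nu=d$ and $f(x)=\frac1d\sum_i(1-x_i)$. If $f(x)\le\varepsilon$, Jensen's inequality gives $\phi(x)\ge\nu\log(1/(2\varepsilon))$, whereas $\phi(0)=0$. Along a step $h$ with $\|h\|_x\le1/2$, the local norm of $h$ is at most 1, so $\phi$ rises by at most $\sqrt\nu$. Hence at least $\sqrt\nu\log(1/(2\varepsilon))$ steps are needed from the centre, even without noise. We make no lower-bound claim about other ways of using the barrier.

## 5 On-line L1 regularization under constraints

The application in [4] is the Lasso, whose reformulation has only bound constraints. Consider the more general problem

$$\text{minimize }\ \tfrac12E(b-a^T\beta)^2+\lambda\|B\beta\|_1\quad\text{subject to } C\beta\le c_0,\ \ |\beta|\le R_0. \tag{13}$$

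Independent examples $(a,b)$ with finite fourth moments arrive one at a time. The matrices $B$ and $C$ have $m_1$ and $m_2$ rows, and we assume strict feasibility. This family includes the fused Lasso and shape-constrained regression. In general, a single proximal step for (13) is itself a conic program.

Choose $M$ with $\|B\beta\|_1<MR_0$ whenever $|\beta|\le R_0$. Let $K$ consist of the pairs $x=(\beta,s)$ that satisfy the constraints of (13) together with

$$-Ms_i\le(B\beta)_i\le Ms_i,\qquad \textstyle\sum_is_i\le R_0.$$

The logarithmic barrier has $\nu=2m_1+m_2+2$, and $K$ has diameter at most $3R_0$. Put

$$f(\beta,s)=\tfrac12E(b-a^T\beta)^2+\lambda M\textstyle\sum_is_i.$$

On $K$ this function dominates the objective of (13), and it has the same minimum. One example supplies the observation

$$g=\big(-a(b-a^T\beta),\ \lambda M\mathbf 1\big).$$

The first block is the negative of the Widrow–Hoff correction, so Fig. 1 becomes a delta rule with momentum and a stored preconditioner.

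Assumptions 3 and 4 hold with $f_2=0$, with $L$ the largest eigenvalue of $E\,aa^T$, and with $\sigma^2=\sup_{|\beta|\le R_0}E|a|^2(b-a^T\beta)^2$. From a centred start, Theorem 1 gives expected excess objective $\varepsilon$ after one pass over

$$O\Big(J+R_0\sqrt{L/\varepsilon}+\sigma^2R_0^2/\varepsilon^2\Big)$$

examples, with $O(\sqrt{m_1+m_2+1}\,J)$ Newton systems in expectation. Every iterate satisfies the constraints. The penalty is linear in the lifted variables, so $\lambda$, $B$ and $C$ enter the sample bound only through the logarithm $J$. The guarantee concerns the objective value, and we do not claim that the iterates have exact zeros.

## 6 Conclusions

For convex problems over a set with a self-concordant barrier, the optimal sample size is compatible with the Newton count of a single deterministic solve. The method achieves this by imposing the barrier on running averages and by centring in proportion to the distance moved.

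Our results assume known problem constants and exact arithmetic, and we have not tested the methods numerically. We obtain feasible sampling only for minimization in Euclidean geometry. For non-smooth objectives, we do not know whether feasible sampling is compatible with the arithmetic bound (12).

## Appendix A: Proof of Theorem 1

Feasibility follows from Lemma 1(a). Write $u=x^\star$ and, within a phase,

$$F_t=f(x_t)-f(u),\qquad \mathcal E_t=F_t+\mu S_t(u).$$

Both terms of $\mathcal E_t$ are nonnegative. We prove that in phase $j$,

$$E\,\mathcal E_n\le2\varepsilon_j\quad\Longrightarrow\quad E\,\mathcal E_{8n}\le\varepsilon_j\ \text{ and }\ E\sum_{t=n+1}^{8n}\ell_t\le30\sqrt\nu. \tag{14}$$

**The recursion.** By (2), $z_t=x_{t-1}+t\Delta x$ and $p_t=y_{t-1}+t\Delta y$. The equation $\Delta x+\gamma\mu\Delta y=q$ is therefore the first equation of (3), and the definition of $v_t$ gives the second. The points $z_t$ are bounded and the $g_t$ are square integrable. Hence so are $v_t$, $p_t$ and $y_t$, and all expectations below are finite.

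**The gradient step.** We use the identity

$$2\langle v_{t-1}-v_t,z_t-u\rangle=|v_{t-1}-u|^2-|v_t-u|^2+|v_t-z_t|^2-|v_{t-1}-z_t|^2.$$

With (3), it gives

$$\langle g_t+\mu p_t,z_t-u\rangle\le\frac{|v_{t-1}-u|^2-|v_t-u|^2}{2\gamma}+\frac\gamma2|g_t-g_{t-1}|^2. \tag{15}$$

Let $B_t=f_1(x_{t-1})-f_1(x_t)-\langle\nabla f_1(x_t),x_{t-1}-x_t\rangle\ge0$. Smoothness and convexity give $|\nabla f_1(x_t)-\nabla f_1(x_{t-1})|^2\le2LB_t$ [20, Theorem 2.1.5]. By Assumption 4,

$$E|g_t-g_{t-1}|^2\le4L\,EB_t+8\sigma^2. \tag{16}$$

**The objective.** The point $z_t$ is determined before $g_t$ is drawn, and

$$z_t-u=(x_t-u)+(t-1)(x_t-x_{t-1}).$$

Applying the subgradient inequality at $x_t$ to each part yields

$$E\langle g_t,z_t-u\rangle\ge E\big[tF_t-(t-1)F_{t-1}+(t-1)B_t\big]. \tag{17}$$

**One phase.** Since $n^2\ge LR^2/\varepsilon_j$, we have $2\gamma L\le n\le t-1$. The term in $B_t$ from (17) therefore absorbs the one from (15) and (16). The hypothesis of (14), with Assumptions 1 and 5, gives $E|v_n-u|^2\le R^2$.

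Combine (11) and (15)–(17), sum over the $7n$ steps, and use $t(t-1)\ge n^2$:

$$8n\,E\mathcal E_{8n}+\frac{\mu n^2}2\sum_tE\ell_t^2\le n\,E\mathcal E_n+14n\mu\nu+\frac{R^2}{2\gamma}+28n\gamma\sigma^2.$$

The four terms on the right are at most $2n\varepsilon_j$, $\frac74n\varepsilon_j$, $2n\varepsilon_j$ and $\frac74n\varepsilon_j$. The last bound uses $n\ge4\sigma^2R^2/\varepsilon_j^2$. Their sum is less than $8n\varepsilon_j$, and both terms on the left are nonnegative. Hence

$$E\mathcal E_{8n}\le\varepsilon_j,\qquad \sum_tE\ell_t^2\le\frac{128\nu}n.$$

By Cauchy–Schwarz, $E\sum_t\ell_t\le\sqrt{7n\cdot128\nu/n}<30\sqrt\nu$. This proves (14).

**All phases.** Initially $y=0$, so $\mathcal E\le\Gamma+\varepsilon_1/4\le2\varepsilon_1$. Between phases, $(x,y)$ is unchanged and $\mu$ is halved. This cannot increase $\mathcal E$, because $S_t(u)\ge0$. Since $\varepsilon_j=2\varepsilon_{j+1}$, induction applies (14) to every phase, and the final expected error is at most $\varepsilon_J=\varepsilon$.

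Each phase begins with one Newton system, for its value of $\eta=\gamma\mu$. By Lemma 1(c), the expected number of re-anchorings is at most $120\sqrt\nu J$. The total is at most $121\sqrt\nu J$.

A phase uses at most $8n$ samples. Summing over $j$ with $R\le D$ gives the first sample bound, and summing with $R^2\le4\varepsilon_j/\alpha$ gives the second. The count of solves follows from the discussion after Fig. 2. ∎

## Appendix B: Proof of Theorem 2

**The method.** Put

$$\Lambda=\bar G\sqrt\Omega,\qquad \tau=\frac{\bar G}{\sqrt\Omega},\qquad k=\Big\lceil\frac{nG^2}{\bar G^2}\Big\rceil,\qquad T=nk,\qquad \gamma=\frac1{\tau k},$$

$$\kappa=\frac\Lambda{\nu J},\qquad \mu_t=\kappa\,2^{-\lceil\log_2t\rceil}.$$

Divide the indices $1,\dots,T$ into consecutive blocks $I_1,\dots,I_n$ of size $k$. Start with $w_0=\bar w_0=x_0$, $\ y_0=\pi_0=\pi_{-1}=0$ and $U_0=V(\cdot,x_0)$. For $t=1,\dots,n$, do the following.

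1. Set $\tilde\pi_t=2\pi_{t-1}-\pi_{t-2}$. For each $i\in I_t$, observe $g_i$ at $w_{i-1}$ and set
$$w_i=\arg\min_{w\in Z}\Big\{\gamma\langle g_i+\tilde\pi_t,w\rangle+V(w,w_{i-1})+\tfrac1kU_{t-1}(w)\Big\}.$$
2. Set $\bar w_t=\frac1k\sum_{i\in I_t}w_i$ and $U_t=\frac1k\sum_{i\in I_t}V(\cdot,w_i)$.
3. Obtain $(x_t,y_t)$ from MOVE$(q,\mu_t/\tau)$, where
$$q=\big[\bar w_t-x_{t-1}+(\pi_{t-1}-\mu_ty_{t-1})/\tau\big]/t.$$
4. Set $\pi_t=\mu_tp_t$, with $z_t$ and $p_t$ as in (2).

The output is $\hat x=x_n$. The function $U_t$ is $\omega$ plus an affine function, so it is stored as one vector and step 1 consists of mirror steps. By Lemma 1(b), steps 3 and 4 give

$$\Delta\pi_t:=\pi_t-\pi_{t-1}=\tau(\bar w_t-z_t). \tag{18}$$

**An error certificate.** Let $\hat w=\frac1T\sum_iw_{i-1}$ and

$$\mathcal R=\sup_{u\in K}\frac1T\sum_i\langle F(w_{i-1}),w_{i-1}-u\rangle+\bar G\,|\hat w-x_n|.$$

For $u\in K$, monotonicity gives

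$$\langle F(u),x_n-u\rangle\le\langle F(u),\hat w-u\rangle+\bar G|\hat w-x_n|\le\mathcal R.$$

Thus $\operatorname{gap}(x_n)\le\mathcal R$, and the choice $u=x_n$ shows that $\mathcal R\ge0$. In the subgradient case $f(x_n)\le f(\hat w)+\bar G|\hat w-x_n|$, so Jensen's inequality gives $f(x_n)-\inf_Kf\le\mathcal R$. It remains to bound $\mathcal R$ and the lengths.

**The mirror steps.** Fix $u\in K$. The optimality condition for $w_i$, the three-point identity for $V$, and the bound $\gamma\langle g_i,w_{i-1}-w_i\rangle-V(w_i,w_{i-1})\le\gamma^2\|g_i\|_*^2/2$ give

$$\begin{aligned}\gamma\langle g_i,w_{i-1}-u\rangle+\gamma\langle\tilde\pi_t,w_i-u\rangle\le{}&V(u,w_{i-1})-V(u,w_i)+\tfrac{\gamma^2}2\|g_i\|_*^2\\&+\tfrac1k\big[U_{t-1}(u)-V(u,w_i)-U_{t-1}(w_i)\big].\end{aligned}$$

By strong convexity and Jensen's inequality,

$$\tfrac1k\sum_{i\in I_t}U_{t-1}(w_i)\ge\tfrac12|\bar w_t-\bar w_{t-1}|^2,\qquad U_n(u)\ge\tfrac12|u-\bar w_n|^2.$$

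Put $\bar w_{n+1}=u$, $\ Q=\sum_{t=1}^n|\bar w_{t+1}-\bar w_t|^2$ and $W=\sum_i\|g_i\|_*^2/(2\tau k^2)$. Summing over $i$ and multiplying by $\tau$ yields

$$\frac1k\sum_i\langle g_i,w_{i-1}-u\rangle+\sum_t\langle\tilde\pi_t,\bar w_t-u\rangle\le2\Lambda+W-\frac\tau2Q. \tag{19}$$

**The coupling.** We have $\tilde\pi_t=\pi_t-(\Delta\pi_t-\Delta\pi_{t-1})$, where $\Delta\pi_0=0$. Summation by parts gives

$$\sum_t\langle\Delta\pi_t-\Delta\pi_{t-1},\bar w_t-u\rangle=\sum_t\langle\Delta\pi_t,\bar w_t-\bar w_{t+1}\rangle\le\frac1{2\tau}\sum_t|\Delta\pi_t|^2+\frac\tau2Q.$$

By (18), $\sum_t\langle\pi_t,\bar w_t-z_t\rangle=\big(|\pi_n|^2+\sum_t|\Delta\pi_t|^2\big)/(2\tau)$. Therefore

$$\sum_t\langle\tilde\pi_t,\bar w_t-u\rangle\ge\sum_t\langle\pi_t,z_t-u\rangle+\frac{|\pi_n|^2}{2\tau}-\frac\tau2Q. \tag{20}$$

Since $\sum_tz_t=nx_n$, equation (18) also gives $\pi_n=\tau n\big(\frac1T\sum_iw_i-x_n\big)$. The average here differs from $\hat w$ by $(w_T-w_0)/T$, whose norm is at most $\sqrt{2\Omega}/T$. Hence

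$$\frac{|\pi_n|^2}{2\tau}\ge\frac{\bar G|\pi_n|}\tau-\frac\Lambda2\ge n\bar G|\hat w-x_n|-2\Lambda. \tag{21}$$

**The barrier.** The $\mu_t$ are nonincreasing and $S_t(u)\ge0$, so

$$\sum_{t=1}^n\mu_t\big[tS_t(u)-(t-1)S_{t-1}(u)\big]\ge0.$$

Also $\kappa/(2t)\le\mu_t\le\kappa/t$ and $\sum_{t\le n}1/t\le J$. Lemma 2 now gives

$$\sum_t\langle\pi_t,z_t-u\rangle\ge-2\Lambda+\frac\kappa4\sum_t(t-1)\ell_t^2. \tag{22}$$

Let $\xi_i=F(w_{i-1})-g_i$ and $\Xi=\sup_{u\in K}\sum_i\langle\xi_i,w_{i-1}-u\rangle$. Combining (19)–(22) and taking the supremum over $u$ shows that, on every sample path,

$$n\mathcal R+\frac\kappa4\sum_t(t-1)\ell_t^2\le6\Lambda+W+\frac\Xi k. \tag{23}$$

**The noise.** The choice of $k$ gives $EW\le nG^2/(2\tau k)\le\Lambda/2$. For $\Xi$ we use the auxiliary sequence of [18]. Let $w_0'=x_0$, and let $w_i'$ minimize $\gamma'\langle\xi_i,w\rangle+V(w,w'_{i-1})$ over $Z$, where $\gamma'=\sqrt{\Omega/(2TG^2)}$. The mirror-step inequality gives

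$$\Xi\le\sum_i\langle\xi_i,w_{i-1}-w'_{i-1}\rangle+\frac\Omega{\gamma'}+\frac{\gamma'}2\sum_i\|\xi_i\|_*^2. \tag{24}$$

The first sum is a martingale, and $E\|\xi_i\|_*^2\le4G^2$. Thus $E\,\Xi/k\le2G\sqrt{2\Omega n/k}\le2\sqrt2\,\Lambda$. The right side of (23) has expectation at most $10\Lambda$.

**Error and Newton count.** Both terms on the left of (23) are nonnegative. Hence

$$E\mathcal R\le\frac{10\Lambda}n\le\varepsilon,\qquad E\sum_t(t-1)\ell_t^2\le40\nu J.$$

Cauchy–Schwarz gives $E\sum_{t\ge2}\ell_t\le\sqrt{40\nu}\,J$. In the first call, $q=\bar w_1-x_0$ and $\eta=\kappa/\tau$, so Lemma 1(b) gives $\ell_1^2\le\Omega\tau/\kappa=\nu J$. By Lemma 1(c), there are at most $4(1+\sqrt{40})\sqrt\nu J\le30\sqrt\nu J$ re-anchorings in expectation. The parameter $\mu_t/\tau$ is monotone and takes at most $J$ values, which accounts for at most $J$ further systems.

**Sample count.** We have $n\le11\Lambda/\varepsilon$, so $T\le n+121G^2\Omega/\varepsilon^2$. This is $O(G^2\Omega/\varepsilon^2)$ unless $\chi:=G^2\Omega/(\varepsilon\Lambda)<1$. In that case, draw each sample only with probability $\chi$, using $g/\chi$ when it is drawn and zero otherwise. Assumption 7 then holds with $G^2/\chi$ in place of $G^2$. With this value $T\le132\Lambda/\varepsilon$, and the expected number of samples is $\chi T\le132G^2\Omega/\varepsilon^2$.

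**High probability.** Suppose $\|g\|_*\le G$ almost surely. Draw every sample, and take

$$k=\big\lceil(1+144\log(1/\delta))\,nG^2/\bar G^2\big\rceil.$$

The bounds on $W$ and on the last two terms of (24) now hold almost surely. The martingale in (24) has increments of size at most $4G\sqrt{2\Omega}$. By Azuma's inequality, with probability at least $1-\delta$ it is at most $8G\sqrt{\Omega T\log(1/\delta)}\le\frac23k\Lambda$. On that event the right side of (23) is at most $\big(6+\frac12+2\sqrt2+\frac23\big)\Lambda<10\Lambda$, and the bounds on the error and the Newton count follow as before. ∎
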